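\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,noend]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ymin}{y_{\min}}
\newcommand{\wreg}{\mathrm{WReg}}

\title{A Short Regret Analysis of Repeated Delegated Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main result of Hajiaghayi, Mahdavi, Rezaei, and Shin, AAAI'24, on repeated delegated choice.
A principal learns which threshold to impose on a strategic, discounting agent whose solutions have random utilities.
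The original proof reduces this problem to bandits with delayed feedback and perturbed rewards, and imports a regret theorem for that model.
Ours uses only Hoeffding's inequality and Taylor's theorem, and removes a factor $\log T$ from the cost of strategic behavior.
Like the original proof, it measures regret against the best threshold.
We also show that the bound is false if the benchmark ranges over all eligible sets.
\end{abstract}

\section{Introduction}
Whoever delegates a choice gains an expert's information and becomes exposed to the expert's preferences.
In the delegated choice model \citep{AV10,KK18}, an agent sees a collection of solutions and proposes one to a principal, who cannot see the others.
She\footnote{The principal is ``she'' and the agent is ``he''.} protects herself by declaring beforehand which proposals she will accept.

For example, a restaurant may ask a broker for one lot of produce every morning and insist on a minimum quality.
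With a low minimum, the broker supplies whichever lot pays him best.
With a high one, he often has nothing to supply.
The restaurant would like to learn the right minimum from the deliveries, but a broker who knows this may hold back good lots to keep her standards low.

\citet{HMRS24}, henceforth HMRS, formalized this as the \emph{repeated delegated choice} problem.
Their main result, Theorem~4.3 of their paper, concerns stochastic utilities and an agent with discount factor $\gamma$.
With $T_\gamma=1/(1-\gamma)$, and under assumptions recalled in Section~\ref{sec:stoc}, it bounds the regret over $T$ rounds by
\begin{equation}\label{eq:old}
O\Big(\sqrt{T\log T}+T_\gamma\log\big(T_\gamma\max(T/L_1,1/\ymin)\big)\log T\Big).
\end{equation}

\begin{table}[t]
\centering\small
\begin{tabular}{l|p{5.9cm}|p{4.9cm}}
Task & HMRS & This paper\\ \hline
Control the agent & Imported delay lemma, then random perturbation intervals & The same delay idea, proved directly\\ \hline
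Learn despite delay & Imported regret theorem for delayed and perturbed bandits & Hoeffding's inequality on a fixed schedule\\ \hline
Count good thresholds & Global quadratic bound, sorting of the gaps, sum of inverse gaps & A cap imposed by the algorithm
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab:summary}
\end{table}

\paragraph{Our contributions}
We prove \eqref{eq:old}, without its final factor $\log T$, by a deterministic threshold mechanism (Theorem~\ref{thm:main}).
The whole proof is Appendix~\ref{app:main}, and Table~\ref{tab:summary} compares it with the original.

Two choices make it short.
First, the principal samples in phases whose schedules are fixed when they begin, and she waits before using the results.
Each estimate is then within $1/T$ of an average of independent variables, so no theory of delayed or perturbed bandits is needed.
Second, she caps the number of thresholds that survive a phase.
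The length of each phase then has a deterministic bound, and the regret is an elementary series.
The shape of the reward curve is used only to check that one grid point next to the optimum survives.

Two side results, neither used in that proof, complete the comparison.
Theorem~\ref{thm:const} obtains explicit constants from the global quadratic bounds with which HMRS work.
Theorem~\ref{thm:bench} concerns the benchmark.
HMRS define regret against the best of all eligible sets, but their stochastic analysis (Appendices~I and~J) compares with the best threshold.
We prove their theorem in the latter sense, and show that no single-proposal algorithm satisfies it in the former.

\subsection{Related Works}
\paragraph{Repeated delegation}
The closest work is HMRS, and we know of no other proof of their theorem.
They combine the discretization of \citet{KL03} with a bandit theorem of \citet{HLNW22}, which extends the delayed-feedback analysis of \citet{LSKM21}.
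We retain the grid of roughly $T^{1/4}$ thresholds.
We also retain the observation of HMRS that a nearly best response gives the principal nearly the same utility as a best response.

\paragraph{Stackelberg games}
Reacting slowly to a discounting agent is a familiar device in pricing \citep{ARS13,MM14}.
The deviation argument in Lemma~\ref{lem:agent} is that of \citet[Proposition~2.1]{HLNW22}.
HMRS already use waiting rounds with geometrically decreasing cost for deterministic utilities, and we carry this over to the stochastic case.
More recently, \citet{Z26} obtains regret $O(T_\gamma)$ for pricing with menus when the buyer's value is fixed.

\paragraph{Elimination algorithms}
Our elimination test is standard \citep{EMM06}, as is its use in batches \citep{PRCS16,EKMM21}.
Allowing later phases a larger failure probability follows \citet{AO10}, and prescribing the number of survivors is in the spirit of sequential halving \citep{KKS13}.
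\citet{LSW24} study batched elimination on a continuum under global growth conditions.

\section{Problem Setup}\label{sec:model}
There are $T\ge2$ rounds and a set $A$ of solutions.
In round $t$, solution $a$ is worth $X_a^{(t)}\in[0,1]$ to the principal and $Y_a^{(t)}\in[0,1]$ to the agent.
The profiles $(X_a^{(t)},Y_a^{(t)})_{a\in A}$ are i.i.d.\ across rounds, and utilities within a round may be dependent.
The agent sees each profile when its round begins.
The principal does not know the distribution.

\paragraph{Single-proposal mechanism}
In each round the principal announces an eligible set $E^{(t)}\subseteq[0,1]^2$, following a rule to which she has committed.
The agent proposes at most one solution, and she observes its two utilities.
If this pair lies in $E^{(t)}$, the players receive these utilities.
Otherwise, or if nothing is proposed, both receive zero.
We write $r_t$ for what the principal receives.
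Announcing the \emph{threshold} $\tau\in[0,1]$ means announcing $\{(x,y):x\ge\tau\}$.

\paragraph{Best response and Stackelberg regret}
A \emph{best response} maximizes the agent's utility in the current round, with ties broken for the principal.\footnote{If $A$ is infinite, the model presupposes that measurable best responses exist. Our bounds do not involve $|A|$.}
Let $x_t(\tau)$ be the principal's utility if the agent best responds to $\tau$ in round $t$, and let $f(\tau)=\E[x_t(\tau)]$.
A \emph{$\gamma$-discounting strategic agent}, where $0<\gamma<1$, weights round $t$ by $\gamma^{t-1}$.
He follows a policy that maximizes his expected weighted utility against the mechanism.

\begin{definition}[Stackelberg regret]
The regret $\wreg(T)$ is the supremum, over the agent's optimal policies, of
$T\max_\tau f(\tau)-\E\big[\sum_{t=1}^T r_t\big]$.
\end{definition}

We use the inequality of \citet{H63}: an average of $n$ independent $[0,1]$-valued variables differs from its mean by more than $s$ with probability at most $2e^{-2ns^2}$.

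\section{Stochastic Setting}\label{sec:stoc}
The assumptions are those of HMRS, except that we do not need the maximizer to be unique.
As in their paper, the principal knows $T$, $\gamma$, $\ymin$ and $L_1$.

\begin{assumption}[Utilities]\label{as:util}
There are $\ymin,L_1>0$ such that, in every realization, all $a,b\in A$ satisfy $Y_a>\ymin$ and $L_1|X_a-X_b|\le|Y_a-Y_b|$.
\end{assumption}

\begin{assumption}[Curvature]\label{as:curv}
The function $f$ attains its maximum at a point $\tau^*\in(0,1)$ with $f''(\tau^*)<0$.
\end{assumption}

Write $\Delta(\tau)=f(\tau^*)-f(\tau)$.
Call an integer $m\ge50$ \emph{admissible} if
\begin{equation}\label{eq:local}
(\tau-\tau^*)^2/m\le\Delta(\tau)\le m(\tau-\tau^*)^2
\qquad\text{for all }\tau\in[0,1]\text{ with }|\tau-\tau^*|\le1/m.
\end{equation}
Since $f'(\tau^*)=0$, Taylor's theorem gives $\Delta(\tau)/(\tau-\tau^*)^2\to-f''(\tau^*)/2>0$ as $\tau\to\tau^*$.
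Hence all sufficiently large $m$ are admissible.

Algorithm~\ref{alg:main} takes $m$ as input and cuts $(0,1]$ into the $m$ \emph{blocks} $(\frac{i-1}{m},\frac im]$.
Its other parameters are
\[
\eps=\min(L_1/T,\ymin),\qquad
D=\lceil T_\gamma\ln(T_\gamma/\eps)\rceil,\qquad
R=\lceil\tfrac14\log_2T\rceil,\qquad
n_k=m(R-k)16^k.
\]

\begin{algorithm}[ht]
\DontPrintSemicolon
$Q\gets m2^R$ and $S_0\gets\{1/Q,2/Q,\dots,1\}$.\;
\For{phase $k=0,\dots,R-1$}{
\emph{Sample.} Announce each $\tau\in S_k$ for $n_k$ rounds, and let $\hat f_k(\tau)$ be the average utility received.\;
\emph{Wait.} Announce $\min S_k$ for $D$ rounds, and make no use of the observations.\;
\emph{Test.} Say that $\tau\in S_k$ passes if $\hat f_k(\tau)\ge\max_{\sigma\in S_k}\hat f_k(\sigma)-5\cdot4^{-k}$.\;
\emph{Cap.} Let $S_{k+1}$ consist of the first $m^22^{R-k}$ passing thresholds of each block, or all of them in a block that has fewer.\;
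}
Announce $\min S_R$ in any rounds that remain.\;
\caption{\textsc{CappedElimination} (stopped after round $T$)}\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:util} and~\ref{as:curv}, Algorithm~\ref{alg:main} with any admissible $m$ has $\wreg(T)=O(m^4\sqrt T+D)$ against a $\gamma$-discounting strategic agent, with an absolute implied constant.
In particular, the choice $m=50+\lceil(\ln T)^{1/8}\rceil$, which needs no knowledge of $f$, gives
\[
\wreg(T)=O\Big(\sqrt{T\log T}+T_\gamma\log\big(T_\gamma\max(T/L_1,1/\ymin)\big)\Big),
\]
with an implied constant depending only on $f$.
\end{theorem}

This implies \eqref{eq:old}, whose constant also depends on $f$.
The wait keeps the agent close to a best response, the test makes late phases cheap per round, and the cap keeps them short.
The cap may discard good thresholds in other blocks.
This does no harm, because while the estimates are accurate it discards nothing in the block of $\tau^*$.

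The cap also lets us work from Assumption~\ref{as:curv} alone.
HMRS instead use uniqueness of $\tau^*$ and compactness to obtain $C_1,C_2>0$ with
\begin{equation}\label{eq:global}
C_1(\tau-\tau^*)^2\le\Delta(\tau)\le C_2(\tau-\tau^*)^2\qquad\text{for all }\tau\in[0,1].
\end{equation}
That argument is valid for upper semicontinuous $f$, but in delegation $f$ can jump upward.
For instance, the two deterministic solutions $(\frac14,1)$ and $(1,\frac12)$ give $f=\frac14$ on $[0,\frac14]$ and $f=1$ on $(\frac14,1]$.

The price of a slowly growing $m$ is that the constant depending on $f$ can be very large.
When \eqref{eq:global} does hold, the cap can be omitted and the constant is explicit.

\begin{theorem}\label{thm:const}
Under Assumption~\ref{as:util} and \eqref{eq:global}, a version of Algorithm~\ref{alg:main} that has no cap, and does not know $C_1$ or $C_2$, achieves
$\wreg(T)=O\big((1+C_2+1/C_1)\sqrt{T\log T}+D\big)$ with an absolute implied constant.
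\end{theorem}

Finally, let $\mathrm{Opt}$ be the principal's largest expected utility in one round against a best-responding agent, taken over all eligible sets.
This is the quantity in equation~(2.1) of HMRS.
It cannot replace $\max_\tau f(\tau)$ in \eqref{eq:old}, even if the constant may depend on the whole instance.

\begin{theorem}\label{thm:bench}
Let $\gamma<1/5$ and $L_1=\ymin=1/4$.
For every single-proposal algorithm, there is an instance satisfying Assumption~\ref{as:util}, with $f(\tau)=(1+\tau-\tau^2)/2$, on which
\[
T\cdot\mathrm{Opt}-\E\Big[\sum_{t=1}^Tr_t\Big]=\Omega(T/\log^2T)\qquad\text{as }T\to\infty
\]
against a $\gamma$-discounting strategic agent.
\end{theorem}

\section{Conclusion}
The main regret bound for repeated delegated choice follows from one deviation argument, one concentration bound and one induction.
The proof needs curvature only near an optimal threshold, and pays for the delay only a constant number of times.
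It remains to find natural conditions under which the principal can compete with richer eligible sets.

\newpage
\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Fix an admissible $m$ and an optimal policy of the agent, and let $\tau_t$ be the threshold in round $t$.
If the game ends before the last phase does, we finish the phases, for the analysis only, with fresh utilities and a best-responding agent.
By construction, the sets $S_k$ are nonempty and nested, and
\begin{equation}\label{eq:size}
|S_k|\le2m^32^{R-k},\qquad \sqrt T\le4^R<4\sqrt T.
\end{equation}

\begin{lemma}\label{lem:agent}
Almost surely, $|r_t-x_t(\tau_t)|\le1/T$ in every round $t$.
\end{lemma}
\begin{proof}
No observation affects a threshold until $D$ further rounds have passed.
So the agent's behavior from round $t$ on has no effect on $\tau_t,\dots,\tau_{t+D}$.
Suppose that, with positive probability, his proposal in round $t$ earns him at least $\eps$ less than a best response.
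On this event, let him instead best respond from round $t$ on.
In units of $\gamma^{t-1}$, he gains at least $\eps$ at once, loses nothing in the next $D$ rounds, and afterwards loses at most $\gamma^{D+1}T_\gamma<e^{-D/T_\gamma}T_\gamma\le\eps$.
This contradicts optimality, so almost surely he gives up less than $\eps$.

If no solution is eligible, then $r_t=x_t(\tau_t)=0$.
Otherwise a best response $b$ earns him more than $\ymin\ge\eps$, so he proposes some eligible $a$.
Then $|r_t-x_t(\tau_t)|=|X_a-X_b|\le|Y_a-Y_b|/L_1\le\eps/L_1\le1/T$.
\end{proof}

Call phase $k$ \emph{accurate} if $|\hat f_k(\tau)-f(\tau)|\le2\cdot4^{-k}$ for all $\tau\in S_k$.

\begin{lemma}\label{lem:acc}
Phase $k$ is inaccurate with probability at most $8^{k-R}$.
\end{lemma}
\begin{proof}
Condition on everything before the phase, which fixes $S_k$ and the schedule.
By Lemma~\ref{lem:agent}, $\hat f_k(\tau)$ is within $1/T\le4^{-k}$ of an average of $n_k$ independent variables $x_t(\tau)$ with mean $f(\tau)$.
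Put $j=R-k\ge1$.
By Hoeffding's inequality and \eqref{eq:size}, the failure probability is at most
$2|S_k|e^{-2n_k16^{-k}}\le4m^32^je^{-2mj}\le8^{-j}$, since $e^{2m}\ge64m^3$.
\end{proof}

Let $G_k=\max_{\tau\in S_k}\Delta(\tau)$ and $g=\lceil Q\tau^*\rceil/Q$.
The grid point $g$ lies in the block of $\tau^*$, and \eqref{eq:local} holds throughout that block.
In particular, $\Delta(g)\le m/Q^2\le4^{-R}$.

\begin{lemma}\label{lem:inv}
Let $0\le k\le R$. If all phases before $k$ are accurate, then $g\in S_k$ and $G_k\le40\cdot4^{-k}$.
\end{lemma}
\begin{proof}
The case $k=0$ is trivial.
Suppose that $g\in S_k$ and that phase $k$ is accurate, and put $\eta=4^{-k}$.
Every estimate is at most $f(\tau^*)+2\eta$, while $\hat f_k(g)\ge f(\tau^*)-3\eta$, so $g$ passes.
Every passing $\tau$ satisfies
\[
f(\tau)\ge\hat f_k(\tau)-2\eta\ge\hat f_k(g)-7\eta\ge f(\tau^*)-10\eta,
\]
which gives the bound on $G_{k+1}$.
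By \eqref{eq:local}, the passing thresholds in the block of $g$ lie within $\sqrt{10m\eta}$ of $\tau^*$.
As $m\ge50$, they number at most $1+2\sqrt{10m}\,m2^{R-k}\le m^22^{R-k}$.
The cap therefore keeps them all, and $g\in S_{k+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $F$ be the first inaccurate phase, with $F=R$ if there is none.
Since the sets $S_k$ are nested, Lemma~\ref{lem:inv} gives $G_k\le40\cdot4^{-\min(k,F)}$.
Lemma~\ref{lem:acc} gives $\E[4^{-F}]\le\sum_{i=0}^R8^{i-R}4^{-i}\le2\cdot4^{-R}$.
Hence
\[
\E[G_k]\le40\big(4^{-k}+\E[4^{-F}]\big)\le120\cdot4^{-k}\qquad(0\le k\le R).
\]
The threshold $\tau_t$ is independent of the utilities of round $t$, so Lemma~\ref{lem:agent} gives $\E[r_t]\ge\E[f(\tau_t)]-1/T$.
The regret is thus at most $1+\E\sum_{t\le T}\Delta(\tau_t)$.
Summing over the phases and the remaining rounds, and using \eqref{eq:size}, we bound this by
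\begin{align*}
1+\sum_{k<R}\big(2m^32^{R-k}n_k+D\big)\E[G_k]+T\,\E[G_R]
&\le1+120\Big(2m^44^R\sum_{j\ge1}\frac{j}{2^j}+\frac43D+\frac{T}{4^R}\Big)\\
&=O(m^4\sqrt T+D).
\end{align*}
Finally, $m=50+\lceil(\ln T)^{1/8}\rceil$ has $m^4=O(\sqrt{\log T})$ and is admissible once $T$ exceeds some $T_0$ depending only on $f$.
For smaller $T$, the regret is at most $T_0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:const}}
\begin{proof}
Omit the cap, and take $m=1$, $R=\lceil\frac14\log_2(T/\ln T)\rceil$ and $n_k=16^k\lceil\ln T\rceil$.
Lemma~\ref{lem:agent} is unchanged.
As in Lemma~\ref{lem:acc}, some phase is inaccurate with probability at most $2R2^R/T^2=O(1/T)$, which contributes $O(1)$ to the regret.

Suppose that all phases are accurate.
Let $g$ now maximize $f$ on $S_0$, so that $\Delta(g)\le C_24^{-R}$.
No estimate in phase $k$ exceeds $\hat f_k(g)$ by more than $4\cdot4^{-k}$, so $g$ always passes, and every passing $\tau$ has $f(\tau)\ge f(g)-9\cdot4^{-k}$.
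Thus every $\tau\in S_k$ has $f(g)-f(\tau)\le36\cdot4^{-k}$ and $\Delta(\tau)\le(C_2+36)4^{-k}$.
By \eqref{eq:global}, $|S_k|\le M2^{R-k}$, where $M=1+2\sqrt{(C_2+36)/C_1}\le37+C_2+1/C_1$.
Therefore
\[
\sum_{t\le T}\Delta(\tau_t)\le\frac{(C_2+36)T}{4^R}+36\sum_{k<R}\frac{M2^{R-k}n_k+D}{4^k}
=O\Big(\frac{(1+C_2)T}{4^R}+M4^R\log T+D\Big).
\]
The claim follows because $4^R=\Theta(\sqrt{T/\log T})$.
\end{proof}

\section{Necessity of the Threshold Benchmark}
We use the usual no-free-lunch idea of hiding more bits than the learner can observe.

\begin{proof}[Proof of Theorem~\ref{thm:bench}]
An instance is given by a bit sequence $\beta=(\beta_j)_{j\ge1}$.
In each round, draw independently a uniform $U\in[0,1]$, a fair bit $\xi$, and an integer $J\ge1$ with $\Pr[J=j]=p_j\propto1/(j\ln^2(j+1))$.
Put $B=\xi\oplus\beta_J$, a fair bit independent of $U$.
The two solutions have utilities
\[
(X_a,Y_a)=\Big(U,\ \frac34+\frac1{8J+4\xi}\Big),\qquad (X_b,Y_b)=\Big(B,\ \frac12\Big).
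\]
Assumption~\ref{as:util} holds, and $f(\tau)=\int_\tau^1u\,du+\tau/2=(1+\tau-\tau^2)/2$.
Given $\beta$, the value $Y_a$ determines $B$.
So some eligible set accepts $b$ always and accepts $a$ exactly when $B=0$.
It follows that $\mathrm{Opt}=\E[\max(U,B)]=3/4$.

The agent's possible utilities in a round differ by at least $1/4$, and his entire future is worth at most $\gamma/(1-\gamma)<1/4$.
He therefore proposes $a$ whenever it is eligible.
Under an eligible set $E$, the principal receives at most $W$, where $W=U$ if $a$ is eligible and $W=B$ otherwise.
Her expected shortfall from $\mathrm{Opt}$ is thus at least $\sum_jp_j\ell_j(E)$, where
\[
\ell_j(E)=\E[\max(U,B)-W\mid J=j]\in[0,1]
\]
depends on $\beta$ only through $\beta_j$.

Now let the $\beta_j$ be independent fair bits, and fix $E$.
Then $B$ is independent of $(U,\xi,J)$, so the $\ell_j(E)$ are independent variables with means at least $3/4-\E[\max(U,1/2)]=1/8$.
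For $N=384T$, Hoeffding's inequality gives $\sum_{j\le N}\ell_j(E)\ge N/16$, except with probability at most $2e^{-3T}$.

Condition on the principal's coins and on all draws $(U,\xi,J)$, which are independent of $\beta$.
Each round then has four possible observations: nothing, $a$, or $b$ with one of its two values.
Whatever the agent does, every announced set therefore belongs to a list of at most $4^T$ sets that does not depend on $\beta$.
Let $q_T(\beta)$ be the probability, over the coins and draws, that some listed set has $\sum_{j\le N}\ell_j(E)<N/16$.
A union bound gives $\E[q_T(\beta)]\le2\cdot4^Te^{-3T}$, which is summable in $T$.
Hence some fixed $\beta$ has $q_T(\beta)\to0$.

On this instance, each announced set is independent of the draws of its own round.
Since $p_j$ is decreasing, the total expected shortfall is at least $(1-q_T(\beta))\,T\,Np_N/16=\Omega(T/\log^2T)$.
\end{proof}

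\end{document}
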